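# Fixed-Width Power Flexibility of Distributed Data Centers: The Price of Linear Dispatch Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data centers (DCs) can offer the grid an interval of admissible power in every time slot and revise later intervals once the dispatch is known. The widths then depend on the dispatch history, so they cannot be sold in advance. This paper asks how much flexibility is lost if all widths are fixed beforehand and the dispatch may only shift later intervals and workload flows linearly. For known workload, reward and carbon profiles, the best such contract solves a linear program. We compare it with the best closed-loop policy under worst-case dispatch, whose value we prove NP-hard to compute. With equal flexibility rewards and no carbon cap, the loss is at most a factor of 2 on every network and horizon, and 2 is best possible. With either arbitrary rewards or a carbon cap, the factor is at most 4. With both, no constant suffices: the worst-case factor is $\Theta(\min\{T,1+\log\Gamma\})$, where $T$ is the horizon and $\Gamma$ is the ratio of the largest reward to the smallest.

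## I. Introduction

A fleet of data centers (DCs) can postpone computation and move it between sites. A convenient way to offer this freedom to the grid is to report a power interval for each site and slot, and to let the grid choose any point in it. The work must still be done, so every choice changes what can be offered next.

One line of research fixes all intervals in advance. Reference [2] certified such intervals by interpolating between two trajectories, and [3] computed them by two-stage robust optimization. However, fixed intervals must absorb the accumulated deviations of the whole horizon. A second line uses feedback from the realized dispatch [4], [5]. Wang and Chen [1] developed this approach for networked DCs under a carbon limit, recomputing the intervals in each slot and disaggregating by interpolation between two workload flows. Their method needs no forecasts, but the grid learns each width only when its slot begins.

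This raises a question about the model of [1]: *does feedback need to resize the intervals, or is it enough to move them linearly?*

Linear rules are standard in robust optimization [6] and reserve provision [7]. The closest work is [8], which optimized reserve sets together with affine policies and assessed the loss numerically on a building example. Our linear program is of that type. Affine policies are known to be optimal for certain one-dimensional multistage problems [9], [10] and two-stage problems on trees [11]. For two-stage covering problems, their loss can grow nearly as the square root of the dimension [12]. These guarantees concern a prescribed uncertainty set. Here the uncertainty set is the product being sold, and the competing policy may redesign it after every dispatch. We know of no earlier size-independent guarantee against that benchmark.

We make two contributions.

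(1) ***Guarantees on Every Network***: We bound the loss of linear feedback independently of the network and the horizon. The proof converts the dual prices of a linear program into a dispatch strategy that drives two runs of any policy apart.

(2) ***Lower Bounds***: We show that the factor 2 and the logarithmic order in Table I cannot be improved. The advantage of general feedback is therefore unbounded only when a carbon cap is combined with unequal rewards. We also prove that exact quantification is NP-hard.

**TABLE I.** Worst-case ratio of closed-loop to linear flexibility.

| | Equal rewards | Reward spread $\Gamma$ |
|---|---|---|
| No carbon cap | exactly 2 | between 2 and 4 |
| Carbon cap | between 2 and 4 | $\Theta(\min\{T,1+\log\Gamma\})$ |

Section II states the model and Section III derives the guarantees. Section IV constructs the worst-case instances, and Section V concludes. The theorems are proved in the appendices.

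## II. Problem Formulation

We describe the DC system as a flow network and then define the flexibility that it can guarantee.

### A. System framework

As in [1], mapping node (MN) $j$ receives work $a_{j,t}\ge0$ in slot $t=1,\dots,T$ and sends $m_{ji,t}$ to DC $i$, which processes $p_{i,t}$. Work is measured in energy. The queues start empty and obey

$$Q_{f,j,t+1}=Q_{f,j,t}+a_{j,t}-\sum\nolimits_i m_{ji,t},\tag{1}$$

$$Q_{b,i,t+1}=Q_{b,i,t}+\sum\nolimits_j m_{ji,t}-p_{i,t}.\tag{2}$$

Each transfer, power and backlog lies between zero and a finite limit, which may depend on the slot and may be zero. A *carbon cap*, when imposed, is

$$\sum\nolimits_{i,t}\beta_{i,t}p_{i,t}\le ET,\tag{3}$$

where $\beta_{i,t}$ is the carbon intensity and $E$ is the allowance per slot. The backlog limits and (3) are finite-horizon forms of the stability and emission constraints of [1].

One unit of interval width earns a reward $\gamma_{i,t}>0$, and $\Gamma=\max\gamma/\min\gamma$ is the *reward spread*. All these data are known. Only the dispatch is uncertain.

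We use the time-expanded graph with nodes $(j,t)$ and $(i,t)$ for $t\le T$. It also has *sinks* $(j,T+1)$, $(i,T+1)$, and $z_s$ for each $s=(i,t)$. There are three kinds of arcs:

- a link $(j,t)\to(i,t)$ carries $m_{ji,t}$;
- a backlog arc $(\cdot,t)\to(\cdot,t+1)$ carries the corresponding queue;
- a processing arc $(i,t)\to z_s$, also denoted by $s$, carries $p_s$.

Every sink has degree one. The slot $\tau(v)$ of a node is its time index, with $\tau(z_{(i,t)})=t$. An arc has the slot of its tail. Let $S_t$ be the processing arcs of slot $t$, let $S=\bigcup_tS_t$, and let $G_t$ be the subgraph induced by the nodes of slot at least $t$.

A *flow* is a real vector on the arcs satisfying (1)–(2). A *deviation* satisfies (1)–(2) with $a=0$. A *schedule* is a flow $x$ with $0\le x\le c$, where $c$ collects the limits, and with $\beta^\top x\le ET$ if the cap is imposed. Here $\beta$ is zero outside $S$. We assume that a schedule exists.

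### B. Closed-loop flexibility

**Definition 1** (Closed-loop policy): In slot $t$, a policy uses the earlier dispatch to report intervals $[\check p_s,\hat p_s]$, $s\in S_t$. The grid chooses any point of their product. The policy then sets the remaining arcs of slot $t$. Every run must produce a schedule.

The flexibility that the system can guarantee is

$$\mathbf{P1}:\quad F_{\rm cl}=\sup_{\text{policies}}\ \inf_{\text{dispatch}}\ \sum_{s\in S}\gamma_s(\hat p_s-\check p_s).$$

**Proposition 1** (Endpoint dispatch suffices): Assign to each $\varepsilon\in\{0,1\}^S$ a schedule $x(\varepsilon)$ and intervals with $x_s=\check p_s+\varepsilon_s(\hat p_s-\check p_s)$. Suppose that the intervals of slot $t$ depend only on entries of earlier slots, and that the arcs of slot $t$ depend only on entries up to slot $t$. Then some policy guarantees the least reward over all $\varepsilon$. Moreover, the supremum in **P1** is attained.

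*Proof.* Let $\theta_s\in[0,1]$ be the relative position of the dispatch in the reported interval, with $\theta_s=0$ if that interval is a point. Treat the $\varepsilon_s$ as independent Bernoulli variables with means $\theta_s$. Report $[\mathbb E\check p_s,\mathbb E\hat p_s]$ and set each arc to $\mathbb Ex_e(\varepsilon)$.

These steps use only values of $\theta$ already observed. By independence, $\mathbb Ex_s$ equals the dispatch. The result is a schedule by convexity, and its reward is the expected reward over $\varepsilon$.

Conversely, every policy gives such an assignment when the grid chooses endpoints. Hence **P1** is equivalent to a finite, feasible and bounded linear program. ∎

That program has exponential size, which motivates a simpler class of policies.

## III. Linear Contracts

This section defines the contracts, derives their dual prices, and uses those prices to bound every closed-loop policy.

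### A. Design of the contract

**Definition 2** (Linear contract): A linear contract consists of a flow $x^0$ and deviations $g^s$, $s\in S$. Each $g^s$ vanishes on the arcs before slot $\tau(s)$ and on $S_{\tau(s)}\setminus\{s\}$, and has $w_s:=g^s_s\ge0$. The vector

$$x(\xi)=x^0+\sum\nolimits_s\xi_sg^s\tag{4}$$

must be a schedule for every $\xi\in[-\frac12,\frac12]^S$.

Such a contract is a policy. The interval for $s$ has the fixed width $w_s$ and the center $x^0_s+\sum_{\tau(s')<\tau(s)}\xi_{s'}g^{s'}_s$. The dispatch determines $\xi_s$, with $\xi_s=0$ if $w_s=0$, and (4) disaggregates it. The best contract solves

$$\begin{aligned}\mathbf{P2}:\quad F_{\rm lin}=\max\ &\sum\nolimits_s\gamma_sw_s\\
\text{s.t. }&\tfrac12\sum\nolimits_s|g^s_e|\le x^0_e\le c_e-\tfrac12\sum\nolimits_s|g^s_e|\quad\forall e,\\
&\beta^\top x^0+\tfrac12\sum\nolimits_s|\beta^\top g^s|\le ET,\end{aligned}$$

over flows and deviations with the stated zero pattern and $w\ge0$. The last constraint is omitted when there is no cap. This is a linear program of polynomial size, and $F_{\rm lin}\le F_{\rm cl}$.

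Moving the centers already matters. Take one MN with unit arrivals and backlog limit 1, feeding one DC without a buffer, with link and power limits 2. Intervals fixed in advance have total width at most 1, because the processed work lies in $[T-1,T]$. The intervals $[Q_{f,t},Q_{f,t}+1]$ form a linear contract of total width $T$.

### B. Payback routes and dual prices

A *route* of $s$ is a simple path in $G_{\tau(s)}$, ignoring arc directions, from $z_s$ to a sink of a later slot. Let $\chi^R$ be the deviation that sends one unit along route $R$ toward $z_s$. For arc lengths $\ell$, write $\ell(R)=\sum_{e\in R}\ell_e$. Put $\kappa=1$ without the cap and $\kappa=2$ with it.

**Proposition 2** (Dual prices): There are $L\le F_{\rm lin}$ and arc vectors $\mu,\eta\ge0$ with the following properties, where $\ell=(\mu+\eta)/2$.

(a) All schedules $x,x'$ satisfy $\mu^\top x\le L$ and $\sum_e\ell_e|x_e-x'_e|\le L$.

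(b) Every route $R$ of $s$ satisfies $\gamma_s\le\kappa\,\ell(R)$.

(c) Without the cap, $(\mu-\eta)^\top g=0$ for every deviation $g$.

*Proof.* Let $s(R)$ be the arc to which route $R$ belongs. Let $L$ be the maximum of $\sum_R\gamma_{s(R)}y_R$ over flows $x$ and weights $y\ge0$ subject to

$$\tfrac12\sum_{R\ni e}y_R\le x_e\le c_e-\tfrac12\sum_{R\ni e}y_R,\qquad \beta^\top x+\tfrac12\sum_Ry_R|\beta^\top\chi^R|\le ET.$$

This program is feasible. Each solution gives a contract with $g^s=\sum_{s(R)=s}y_R\chi^R$, so $L\le F_{\rm lin}$. Strong duality provides $\mu,\eta,\nu\ge0$, with $\nu=0$ if there is no cap, such that

$$\sum_Ry_R\Big[\gamma_{s(R)}-\ell(R)-\frac\nu2|\beta^\top\chi^R|\Big]+\mu^\top x+\eta^\top(c-x)+\nu(ET-\beta^\top x)\le L\tag{5}$$

for all flows $x$ and all $y\ge0$.

Set $y=0$. Every schedule then has $\mu^\top x+\eta^\top(c-x)\le L$. Add this inequality for $x$ and $x'$, and use $|x_e-x'_e|\le\min\{x_e+x'_e,\,2c_e-x_e-x'_e\}$. This proves (a).

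An affine function bounded above on the affine space of flows is constant. Hence $(\mu-\eta)^\top g=\nu\beta^\top g$ for every deviation $g$. This proves (c) and gives $\nu|\beta^\top\chi^R|\le2\ell(R)$. Each bracket in (5) must be nonpositive, which proves (b). ∎

### C. Worst-case dispatch

For a function $\varphi$ on nodes, let $\nabla\varphi(e)$ be its value at the head of $e$ minus its value at the tail.

**Proposition 3** (Two runs of one policy): For each $t$, let $\varphi_t$ be a function on the nodes of $G_t$. Suppose that $\varphi_t(z_s)\ge\gamma_s$ for $s\in S_t$, and that $\varphi_t$ vanishes on the sinks of later slots. Put $\Lambda_e=\sum_{t\le\tau(e)}|\nabla\varphi_t(e)|$. Then there are schedules $x,x'$ with

$$F_{\rm cl}\le\sum\nolimits_e\Lambda_e|x_e-x'_e|.$$

*Proof.* Run an optimal policy twice in parallel. Denote the schedules by $x,x'$ and the reported widths by $w,w'$. Extend $\varphi_t$ by zero to earlier nodes. However the dispatch is chosen, $\delta=x-x'$ is a deviation, so $\sum_e\nabla\varphi_t(e)\delta_e=\sum_{s\in S_t}\varphi_t(z_s)\delta_s$. Thus

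$$\sum_{s\in S_t}\varphi_t(z_s)\delta_s-\sum_{\tau(e)<t}\nabla\varphi_t(e)\delta_e=\sum_{\tau(e)\ge t}\nabla\varphi_t(e)\delta_e.\tag{6}$$

The second sum on the left is known before slot $t$. In slot $t$, the grid can dispatch all upper endpoints in one run and all lower endpoints in the other, or do the reverse. The two resulting values of the left side differ by $\sum_{s\in S_t}\varphi_t(z_s)(w_s+w'_s)$. Choose the option with the larger absolute value. Then, whatever happens later,

$$\tfrac12\sum_{s\in S_t}\gamma_s(w_s+w'_s)\le\sum_{\tau(e)\ge t}|\nabla\varphi_t(e)|\,|\delta_e|.$$

Sum over $t$ and note that each run earns at least $F_{\rm cl}$. ∎

### D. Performance guarantees

It remains to choose the functions $\varphi_t$ so that no arc is charged by many slots.

**Theorem 1:** For every network and horizon, the following hold.

(i) Without a carbon cap, $F_{\rm cl}\le\min\{1+\Gamma,\ 4\}\,F_{\rm lin}$.

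(ii) With a carbon cap, $F_{\rm cl}\le2\min\{1+\Gamma,\ 3(1+\log_2\Gamma),\ T\}\,F_{\rm lin}$.

Appendix A gives the proof. The bounds involving $\Gamma$ use balls in the dual metric, an idea from multiway cut and multicut approximation [13], [14]. The reward-independent constant in (i) uses a larger metric, in which no ball leaves its own slot. That step relies on Proposition 2(c), which can fail under a carbon cap.

## IV. Worst-Case Instances

This section tests Theorem 1 on explicit instances.

### A. Instance setup

All final backlog limits are zero. A DC named A has no buffer and processes only before slot $T$. Every other DC, including one named B, processes only in slot $T$. Unlisted links have limit zero, and all other unspecified limits equal the total work.

The total processed work is then fixed, so the intervals of slot $T$ have zero width. Only A provides flexibility.

In a *carbon instance*, $T=k+1$ and all work arrives in slot 1. DCs A and B have intensity 1. The others have intensity 0 and are called *clean*. The allowance $ET$ equals the total work minus the total power limit of the clean DCs. Every schedule therefore saturates every clean DC.

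### B. Equal rewards

Let $n=2^k$, $T=n+1$, $\alpha=k^{-1/3}$ and $\gamma\equiv1$, with no cap. Consider each dyadic block of $\{1,\dots,n\}$ of length $2b\ge2$, with first half $U^-$ and second half $U^+$. Put $\sigma=\alpha b+1$, and create one MN for this block.

The MN receives $b+\sigma$ units in the last slot of $U^-$, and is linked to B in that slot. It has a link of limit 1 to A in every slot of $U^+$, and a link of limit $2\sigma$ to B in slot $T$.

**Theorem 2:** These instances satisfy

$$\frac{F_{\rm cl}}{F_{\rm lin}}\ge\frac{2(k-k^{2/3})}{k+2k^{2/3}+4},$$

which tends to 2 as $k\to\infty$.

The proof is in Appendix B. A linear contract must keep about half of the link capacity for payback. A general policy can instead forecast the total dispatch in $U^+$ from that in $U^-$, and narrow its intervals when the forecast fails. The forecast is accurate at most scales for every dispatch sequence. This fact comes from work on selective prediction [15], [16].

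### C. Carbon cap with unequal rewards

Let $n_h=5^h$, $V=\prod_{h=1}^k\{1,\dots,n_h\}$ and $N=|V|$. Call $v\in V$ *$h$-central* if $n_h\le v_l\le n_l-n_h$ for all $l>h$. With $\mathbf e_h$ the $h$-th unit vector, define

$$X_h=\{v\in V:\ v_h=n_h,\ v\text{ is }h\text{-central}\},\qquad Y_h=X_h-n_h\mathbf e_h.$$

Build a carbon instance with a clean DC of power limit 1 at each point of $V$. Place an MN with one unit of work at each point of $V\cup Y_1\cup\dots\cup Y_k$.

In slot $h\le k$, link the MNs of $X_h$ to A and those of $Y_h$ to B. In slot $T$, link MN $v$ to clean DC $u$ whenever $u-v\in\{0,1\}^k$. We call these *lattice links*. Set $\gamma_{{\rm A},h}=n_h$ and all other rewards to 5.

**Theorem 3:** These instances have $T=k+1$, $\Gamma=5^{k-1}$, $F_{\rm cl}\ge kN/2$ and $F_{\rm lin}\le2N$. Consequently, under a carbon cap, the worst-case ratio over instances with at most $T$ slots and spread at most $\Gamma$ is $\Theta(\min\{T,1+\log\Gamma\})$.

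Appendix C contains the proof. The cap forces each deviation to be carried across the lattice. A general policy lets one diagonal move serve many deviations at once, whereas a linear contract reserves separate work for each.

### D. Computational complexity

**Theorem 4:** Under a carbon cap, computing $F_{\rm cl}$ is NP-hard even when $\gamma\equiv1$.

The reduction is in Appendix D. By Theorem 1(ii), **P2** approximates this value within a factor of 4.

## V. Conclusion

We have measured the cost of announcing all DC flexibility widths in advance and reacting to the dispatch linearly. The cost is a constant factor unless a carbon cap is combined with widely differing rewards. In that case it is logarithmic in the reward spread, up to the length of the horizon.

Whether either constant 4 can be lowered remains open. The lower bounds use time-varying limits, and Theorem 3 also uses large networks and the smallest feasible allowance. The guarantees assume known profiles, so they do not cover the uncertain arrivals and intensities treated in [1].

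## Appendix A: Proof of Theorem 1

*Step 1: Bounds in terms of $\Gamma$ and $T$.* Let $d_t$ be the undirected distance in $G_t$ for the lengths $\kappa\ell$. Fix $\rho\ge1$ and put

$$\varphi_t(v)=\max_{s\in S_t}\,[\gamma_s-\rho\,d_t(z_s,v)]^+.\tag{A.1}$$

Then $\varphi_t(z_s)\ge\gamma_s$ for $s\in S_t$. By Proposition 2(b), $\varphi_t$ vanishes on later sinks.

View each arc $e$ as a segment of length $\kappa\ell_e$, and extend (A.1) to its points. Say that a slot $t\le\tau(e)$ *covers* a point $y$ of $e$ if $\varphi_t(y)>0$. Since $\varphi_t$ is nonnegative and $\rho$-Lipschitz, $|\nabla\varphi_t(e)|$ is at most $\rho$ times the length that $t$ covers in $e$.

If no point is covered by more than $K$ slots, then $\Lambda_e\le\rho K\kappa\ell_e$. Propositions 3 and 2(a) give

$$F_{\rm cl}\le\rho K\kappa\,F_{\rm lin}.\tag{A.2}$$

For each slot $t$ covering $y$, choose $s\in S_t$ with $d_t(z_s,y)<\gamma_s/\rho$. Let $s,s'$ be the choices for two such slots $t<t'$. Since $G_{t'}\subset G_t$, Proposition 2(b) yields

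$$\gamma_s\le d_t(z_s,z_{s'})<(\gamma_s+\gamma_{s'})/\rho.$$

Hence $\gamma_{s'}>(\rho-1)\gamma_s$. We may therefore take

- $\rho=1+\Gamma$ and $K=1$;
- $\rho=3$ and $K=1+\log_2\Gamma$;
- $\rho=1$ and $K=T$.

Substituting in (A.2) proves (ii) and the bound $1+\Gamma$ in (i).

*Step 2: The constant 4 without a cap.* Let $D(v)$ be the least $\ell$-length of a *directed* path from $v$ to a sink, with $D=0$ on sinks. The reduced lengths $r_e=\ell_e+\nabla D(e)$ are nonnegative.

Let $P$ be a directed path from $v$ to a sink, and let $P^*$ attain $D(v)$. The difference of their incidence vectors is a deviation. Using $\ell=\mu-(\mu-\eta)/2$ and Proposition 2(c), we obtain

$$r(P)=\ell(P)-\ell(P^*)=\mu(P)-\mu(P^*)\le\mu(P).$$

The graph is acyclic and arrivals are nonnegative. Every schedule $x$ is therefore a nonnegative combination of such paths, and $r^\top x\le\mu^\top x\le L$. For $\lambda=2\ell+r$ and any schedules $x,x'$, it follows that

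$$\sum\nolimits_e\lambda_e|x_e-x'_e|\le2L+r^\top(x+x')\le4L.\tag{A.3}$$

Now let $s\in S_t$, and let $W$ be an undirected path in $G_t$ from $z_s$ to any node $v$ with $\tau(v)>t$. Append a directed path attaining $D(v)$. The resulting walk ends at a sink of slot greater than $t$, so it contains a route of $s$. Since $D(z_s)=0$ and $|\nabla D(e)|\le r_e+\ell_e$,

$$\gamma_s\le\ell(W)+D(v)\le\sum_{e\in W}\big(\ell_e+|\nabla D(e)|\big)\le\lambda(W).\tag{A.4}$$

Define $\varphi_t$ by (A.1) with $\rho=1$ and with distances measured by $\lambda$. By (A.4), it vanishes on every node of slot greater than $t$. Only the term $t=\tau(e)$ contributes to $\Lambda_e$, so $\Lambda_e\le\lambda_e$. Proposition 3 and (A.3) give $F_{\rm cl}\le4F_{\rm lin}$. ∎

## Appendix B: Proof of Theorem 2

There are $n-1$ MNs, and their half-lengths $b$ sum to $kn/2$.

*Linear contracts.* Let $\mathcal C$ consist of the links to A and the links of slot $T$. Fix $s=({\rm A},t)$. The deviation $g^s$ vanishes on all arcs of limit zero. Since A has no buffer, its entries on the links into A in slot $t$ sum to $w_s$.

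Consider an MN with $t\in U^+$. Its first link to B precedes $t$, and its final backlog is zero. The entries of $g^s$ on its links in $\mathcal C$ therefore sum to zero. Their absolute values thus sum to at least twice the absolute entry in slot $t$.

Adding over these MNs gives $\sum_{e\in\mathcal C}|g^s_e|\ge2w_s$. Since **P2** implies $\sum_s|g^s_e|\le c_e$,

$$F_{\rm lin}\le\frac12\sum_{\rm MNs}(b+2\sigma)\le\frac n4\big((1+2\alpha)k+4\big).\tag{B.1}$$

*A closed-loop policy.* Let $\theta_t$ be the relative position of the dispatch in A's interval, with $\theta_t=0$ if the interval is a point. For each MN, put $q=\sum_{t\in U^-}\theta_t$ and $q'=\sum_{t\in U^+}\theta_t$. After the dispatch in the last slot of $U^-$, the MN sends $b-q$ to B and keeps $q+\sigma$.

During $U^+$, let $y$ be its backlog and $u$ the number of remaining slots of $U^+$, including the current one. We maintain $0\le y\le u+2\sigma$, which holds initially. Sending any amount in the nonempty interval

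$$\big[(y-u+1-2\sigma)^+,\ \min\{1,y\}\big]\tag{B.2}$$

preserves this condition. DC A reports the sum of the intervals (B.2) over the MNs linked to it. Each of these MNs sends the point at relative position $\theta_t$ in its own interval. At most $2\sigma$ units remain after $U^+$, and they go to B in slot $T$. The policy is therefore feasible.

Fix a run, and call an MN *good* if $|q-q'|\le\alpha b$. We show by induction that a good MN has the interval $[0,1]$ throughout $U^+$. If this has held so far, then $y=q+\sigma-z$, where $z$ is the sum of the earlier $\theta_t$ in $U^+$. Since $z\le q'\le z+u$,

$$y\ge q+\sigma-q'\ge1,\qquad y-u\le q+\sigma-q'\le2\sigma-1.$$

So (B.2) is again $[0,1]$. Each good MN thus contributes total width $b$.

The Haar vectors $(\mathbf 1_{U^-}-\mathbf 1_{U^+})/\sqrt{2b}$ are orthonormal and orthogonal to constants. Bessel's inequality gives

$$\sum_{\rm MNs}\frac{(q-q')^2}{2b}\le\sum_{t=1}^n\big(\theta_t-\tfrac12\big)^2\le\frac n4.$$

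The half-lengths of the MNs that are not good therefore sum to at most $n/(2\alpha^2)$. Hence $F_{\rm cl}\ge\frac n2(k-\alpha^{-2})$. Combining this with (B.1) and $\alpha=k^{-1/3}$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

The sets $X_h$ are disjoint, because an $h$-central point has $v_l<n_l$ for $l>h$. A union bound over these coordinates gives

$$|X_h|\ge\frac N{n_h}\Big(1-\sum_{l>h}\frac{2n_h}{n_l}\Big)\ge\frac N{2n_h}.\tag{C.1}$$

*A closed-loop policy.* DC A reports $[0,|X_h|]$ in slot $h$. By Proposition 1, it suffices to handle endpoint choices $\varepsilon\in\{0,1\}^k$. If $\varepsilon_h=1$, the MNs of $X_h$ send their work to A. If $\varepsilon_h=0$, those of $Y_h$ send theirs to B. All other work waits until slot $T$.

Define $\pi:V\to V$ by

$$\pi(v)_h\equiv v_h+\varepsilon_h\,\mathbf 1[v\text{ is }h\text{-central}]\pmod{n_h}.$$

Being $h$-central depends only on the coordinates above $h$. We can therefore recover $v_k,v_{k-1},\dots,v_1$ in turn from $\pi(v)$, so $\pi$ is a bijection.

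Coordinate $h$ wraps around exactly when $v\in X_h$ and $\varepsilon_h=1$. This happens for at most one $h$.

- If no coordinate wraps, MN $v$ still holds its unit and is linked to $\pi(v)$.
- If coordinate $h$ wraps, MN $v-n_h\mathbf e_h$ still holds its unit and is linked to $\pi(v)$.

These transfers empty all MNs and give each clean DC one unit. DC B processes its backlog, and the cap holds with equality. By (C.1), $F_{\rm cl}\ge\sum_hn_h|X_h|\ge kN/2$.

*Linear contracts.* Let $g^h$ and $w_h$ be the deviation and width of A in slot $h$. Every schedule saturates the clean DCs and has zero final backlogs. The entries of $g^h$ therefore sum to zero over the links entering any clean DC, and over the links leaving any MN. Define

$$\psi_h(v)=\min\Big\{v_h,\ \min_{l>h}v_l,\ \min_{l>h}(n_l-v_l)\Big\}.$$

This function changes by at most 1 across a lattice link. It equals $n_h$ on $X_h$. It vanishes on $Y_h$, and on $X_l\cup Y_l$ for $l>h$.

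Multiply the equation of each MN $v$ by $\psi_h(v)$ and that of each clean DC $u$ by $-\psi_h(u)$, and add. Links before slot $h$ contribute nothing, because $g^h$ vanishes there. Among the links of slots $h,\dots,k$, only those from $X_h$ to A have a nonzero multiplier, and their entries sum to $w_h$. Thus

$$n_hw_h=\sum_{\text{lattice }e=(v,u)}\big(\psi_h(u)-\psi_h(v)\big)g^h_e\le\sum_{\text{lattice }e}|g^h_e|.$$

By **P2**, $\sum_h|g^h_e|\le2x^0_e$. The schedule $x^0$ carries exactly $N$ units on the lattice links. Hence $F_{\rm lin}\le2N$.

For given $T\ge2$ and $\Gamma$, choose $k=\min\{T-1,\,1+\lfloor\log_5\Gamma\rfloor\}$. The worst-case ratio is then at least $\max\{1,k/4\}$, and it is at least 1 when $T=1$. Theorem 1(ii) gives the matching order. ∎

## Appendix D: Proof of Theorem 4

Take an undirected graph with rational edge capacities $C_e>0$ and demands $d_h>0$ between distinct vertices $u_h,v_h$, for $h=1,\dots,k$. The *cut condition* requires each cut to have capacity at least the demand it separates. Deciding whether it fails is the decision form of the sparsest cut problem, which is NP-hard [17].

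Build a carbon instance with $\gamma\equiv1$ as follows.

- Each vertex is a clean DC. Its power limit is the sum of its incident capacities and demands.
- Each edge $e$ is an MN with $2C_e$ units, linked to both endpoints in slot $T$.
- Each demand $h$ has two MNs with $2d_h$ units each. The first is linked to A in slot $h$ and to $u_h$ in slot $T$. The second is linked to B in slot $h$ and to $v_h$ in slot $T$.

The power $p_h$ of A lies in $[0,2d_h]$. By Proposition 1, $F_{\rm cl}=2\sum_hd_h$ exactly when some policy always reports these full intervals.

For such a policy, let $q_h\in[0,2d_h]$ be the work sent to B in slot $h$, and put $Z_h=\sum_{l\le h}(p_l+q_l-2d_l)$. Saturation of the clean DCs gives $Z_k=0$ in every run.

Suppose $Z_h=0$ in every run. After any history, the choice $p_h=0$ shows $Z_{h-1}\ge0$, and the choice $p_h=2d_h$ shows $Z_{h-1}\le0$. By backward induction, all $Z_h$ vanish. The policy must therefore use $q_h=2d_h-p_h$.

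Under this rule, the MNs of demand $h$ deliver $d_h+\zeta_h$ to $u_h$ and $d_h-\zeta_h$ to $v_h$, where $\zeta_h=d_h-p_h$ is arbitrary in $[-d_h,d_h]$. The MN of edge $e$ can shift up to $C_e$ units in either direction from an even split. So the last slot is feasible exactly when the surpluses $\pm\zeta_h$ can be balanced by a single-commodity flow in the graph.

By the max-flow min-cut theorem, this holds exactly when no vertex set has a surplus above its cut capacity. The largest surplus of a set over all $\zeta$ is the demand that it separates. Hence $F_{\rm cl}=2\sum_hd_h$ if and only if the cut condition holds. ∎
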